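# Does the Transfer of Gradient-Sign Attacks Imply Knowledge Transfer?

Claude

*Autonomous unpublished manuscript*

## Abstract

The transfer of adversarial examples has been proposed as evidence that one model can be reused for the task of another. Existing guarantees concern Euclidean attacks, which expose the direction of the gradient. Experiments often use $\ell_\infty$ attacks, which expose only its signs. We prove that in high dimension the signs suffice. Consider Gaussian inputs and a source from a class of smooth nonlinear models that includes random deep networks. If the gradient-sign attack on the source achieves a fraction $1-\varepsilon$ of the white-box effect on a normalized target, then a monotone function of the source predicts the target with mean squared error $C\varepsilon^c$. With three or more classes, one common scale and a bias per class suffice. The constants do not depend on the dimension. The target may be any locally Lipschitz function whose partial derivatives obey a fourth-moment bound. The conclusion is false for linear sources.

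## 1 Introduction

Anonymous (2020) asked whether adversarial transferability indicates knowledge transferability. That paper bounds the distance between the gradients of a target model and a fine-tuned source using two measurements: the angle between their $\ell_2$ attacks, and the alignment of the resulting output changes. For scalar models, these are the direction and the length of the gradient.

Its CIFAR-10 and Taskonomy experiments, however, use $\ell_\infty$ attacks. To first order, such an attack is the sign vector of the gradient (Goodfellow et al., 2015). Two vectors with the same signs need not be nearly parallel. For example, all linear models with positive weights have the same attack. No argument that treats one input at a time can therefore deduce knowledge transfer from the transfer of these attacks.

We show that the deduction nevertheless holds for typical nonlinear models. Our contributions are the following.

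- **Signs determine gradients.** If gradient-sign attacks transfer almost perfectly, the gradient of a slightly smoothed target is almost a nonnegative multiple of the source gradient (Theorem 1).
- **Signs determine the model.** A monotone head then achieves small transfer loss (Theorem 2). For at least three classes, the head can be affine (Theorem 3). The target may be a ReLU network of any size, chosen with full knowledge of the source.
- **The hypotheses are satisfiable and needed.** We verify them for random deep networks and for large modifications of them. We give counterexamples when the source is linear, when its coordinates are not generic, or when one pixel dominates the target.

## 2 Related work

**Adversarial and knowledge transferability.** The closest results are those of Anonymous (2020) and its published successor (Liang et al., 2021). The latter relates gradient matching in both directions to Euclidean attacks along all singular vectors of the Jacobian. Both allow any data distribution, at the price of a smoothness remainder or a distribution shift in the loss bound. Neither theory covers sign attacks. Tramèr et al. (2017) and Demontis et al. (2019) study when similar models share attacks. Ilyas et al. (2019) and Springer et al. (2021) give empirical evidence that transfer reflects shared features.

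**Recovering a function from gradient information.** Milli et al. (2019) reconstruct two-layer networks from exact gradients. Bigoni et al. (2022) bound the error of a nonlinear head by the misalignment of gradients, assuming a Poincaré inequality on every level set of the feature map. We prove the weaker inequality of this kind that we need. Functions with the same coordinatewise improvement directions appear in game theory as ordinal potentials of a common game (Monderer & Shapley, 1996).

**Techniques.** In our proof, a few free coordinates are used to free others, as in kinetically constrained models (Hartarsky & Toninelli, 2024). Gaining a new direction from a commutator goes back to Hörmander (1967). We also use the net argument for restricted isometries (Baraniuk et al., 2008) and the relation between discrepancy and four-cycles (Chung et al., 1989).

## 3 Sign Transferability vs. Knowledge Transferability

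We state the problem, define the measurements in Section 3.1, and give the theorems in Section 3.2. Proofs are in the appendices.

**Notations.** The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. For functions, $\|\cdot\|_p$ is the $L^p$ norm under the data distribution. We set $\operatorname{sgn}0=1$. "Whp" means with probability tending to one as $n\to\infty$.

**Setting.** Inputs are $x\sim\mathcal D=N(0,I_n)$, and we call their coordinates pixels. We are given a source $f_S$ and a locally Lipschitz target $f_T$. Until Theorem 3 both are scalar, for instance the margins of binary classifiers.

**Problem 1.** *Suppose the $\ell_\infty$ attack on $f_S$ moves $f_T$ almost as much as the attack on $f_T$ itself. Is there a simple head $g$ such that $g\circ f_S$ is close to $f_T$?*

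### 3.1 Sign Transferability

As in Anonymous (2020), attacks and their effects are taken to first order, so the budget can be normalized to one.

**Definition 1 (Gradient-sign attack).** *The attack on $f$ is $\delta_f(x)=\operatorname{sgn}\nabla f(x)$. It maximizes $\langle\nabla f(x),\delta\rangle$ over $\delta\in[-1,1]^n$.*

**Definition 2 (Transferability).** *The transfer ratio and the sensitivity of the target are*
$$\alpha=\frac{\mathbb E\langle\nabla f_T,\delta_{f_S}\rangle}{\mathbb E\langle\nabla f_T,\delta_{f_T}\rangle},\qquad L=\Big(n\,\mathbb E\sum_i(\partial_if_T)^4\Big)^{1/4}.$$
*We always assume $L<\infty$. Attacks $\varepsilon$-transfer from $f_S$ to $f_T$ if*
$$n^{-1/2}\,\mathbb E\langle\nabla f_T,\delta_{f_T}-\delta_{f_S}\rangle\le\varepsilon L.$$

**Proposition 1.** *Attacks $\varepsilon$-transfer if $\alpha\ge1-\varepsilon$. They also do so if the two attacks differ in an expected fraction at most $(\varepsilon/2)^{4/3}$ of the pixels. An $\ell$-Lipschitz function composed with a uniformly random rotation has $\mathbb EL^4\le3\ell^4$.*

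Thus $L$ acts as a Lipschitz constant for targets that no small set of pixels dominates. Next we describe the sources.

**Definition 3 (Curved models).** *Fix $K\ge1$. A sequence of $C^2$ functions $F=F_n:\mathbb R^n\to\mathbb R$ is $K$-curved if*

- *(a) $|\nabla F|\le K$ and $\|\nabla^2F\|_F\le K$ everywhere;*
- *(b) $n^{-1/2}\operatorname{tr}\nabla^2F(x)\to0$ in probability;*
- *(c) there are symmetric traceless matrices $M=M_n$ with $\|M\|_{op}\le n^{-1/2}$ such that $\langle M,\nabla^2F(x)\rangle\ge1/K$ whp.*

Condition (c) says that the Hessian has a high-rank component that persists across inputs. The definition does not refer to pixels. We put the pixels in general position by taking
$$f_S(x)=F(Ox),\qquad O\text{ uniform on }SO(n).$$
For a network with a Gaussian first layer, this rotation does not change the law of the source.

### 3.2 Sign Transferability Implies Knowledge Transferability

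Throughout, $C,c>0$ depend only on $K$ and may change from line to line. In each theorem, $\varepsilon\in(0,1)$ is fixed, and the conclusion holds **whp over $O$, simultaneously for all targets**. Write $P_th(x)=\mathbb E\,h(e^{-t}x+\sqrt{1-e^{-2t}}\,x')$, with $x'\sim\mathcal D$, for Gaussian smoothing.

We first recover the gradient.

**Theorem 1.** *Let $F$ be $K$-curved. There is $t=t(\varepsilon,K)>0$ with the following property. If attacks $\varepsilon$-transfer from $f_S$ to $f_T$, then some function $a:\mathbb R^n\to[0,\infty)$ with $\|a\|_4\le CL$ satisfies*
$$\|\nabla P_tf_T-a\nabla f_S\|_2+\|f_T-P_tf_T\|_2\le C\varepsilon^cL.$$

The idea is as follows. Agreement of signs forces $\partial_jf_T$ to be small on the few pixels where $\partial_jf_S$ is near zero. Moving only those pixels barely changes either model. Since the source is curved, the movement does change its other partial derivatives, and can bring any moderately small one to zero. The symmetry of second derivatives then extends the comparison of the two gradients to that pixel. After $O(\log\log(1/\varepsilon))$ rounds, almost all pixels are covered.

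We then pass from gradients to values.

**Theorem 2.** *Let $F$ be $K$-curved. If attacks $\varepsilon$-transfer from $f_S$ to $f_T$, there is a nondecreasing $g:\mathbb R\to\mathbb R$ with*
$$\|f_T-g\circ f_S\|_2\le C\varepsilon^cL.$$
*In particular, $\|g\circ f_S-y\|_2\le\|f_T-y\|_2+C\varepsilon^cL$ for every labeling function $y$.*

A nonlinear head is unavoidable here, since $f_S$ and $\tanh\circ f_S$ have the same attacks. This freedom disappears with three classes. For a vector of logits $f$, write $f^{kl}=f^k-f^l$. The attack on $f^{kl}$ is the targeted attack from class $l$ toward class $k$.

**Theorem 3.** *Fix $m\ge3$ and let $F:\mathbb R^n\to\mathbb R^m$. Suppose each $F^{kl}$ with $k\ne l$ is $K$-curved. Suppose also that, for distinct $k,l,j$, the matrix $[\nabla F^{kl},\nabla F^{lj}]$ has least singular value at least $1/K$ whp. If attacks $\varepsilon$-transfer from $f_S^{kl}$ to $f_T^{kl}$ for all $k\ne l$, there is an affine head $g(u)=\bar a u+b$, with $\bar a\ge0$ and $b\in\mathbb R^m$, such that*
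$$\max_{k,l}\|f_T^{kl}-(g\circ f_S)^{kl}\|_2\le C\varepsilon^cL,$$
*where $L$ is the largest sensitivity of the margins $f_T^{kl}$.*

Softmax depends only on margins. So, up to this error, the target classifier is the source with a new temperature and new class biases.

## 4 Examples and Counterexamples

### 4.1 Curved Networks

Consider the network $h^0=x$, $h^l=\sigma(W^lh^{l-1}+b^l)$ for $1\le l\le D$, with logits $F^k=\langle v_k,h^D\rangle$. The depth $D\ge1$ is fixed and all widths equal $n$. The activation is $C^2$ and not affine, with $\sigma'$ and $\sigma''$ bounded. Examples are tanh, softplus and GELU.

**Proposition 2.**

1. *Let the entries of $W^l$ and $v_k$ be $N(0,1/n)$ and those of $b^l$ be $N(0,1)$, all independent. On events of probability tending to one, the logits are $K$-curved and satisfy the hypotheses of Theorem 3, with $K=K(\sigma,D)$. Hence Theorems 1–3 hold whp for this network, with no added rotation.*
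2. *If $F$ is $K$-curved, $F'$ satisfies (a), and $\|\nabla^2F'\|_*/\sqrt n\to0$ in probability, then $F+F'$ is $2K$-curved. This covers every $F'$ satisfying (a) that depends on $o(n)$ linear features. For $D=1$ and Lipschitz $\sigma''$, it also covers, with a larger $K$, every update $\Delta W$ of $W^1$ with $\|\Delta W\|_{op}=O(1)$ and $\|\Delta W\|_F=o(\sqrt n)$.*
3. *For any $\lambda>0$, every $F$ satisfying (a) and (b) becomes $K'(K,\lambda)$-curved after adding a suitable $\lambda$-Lipschitz function.*

By part 2, the theorems allow sources that have learned arbitrary smooth low-dimensional structure.

### 4.2 The Role of the Hypotheses

**Proposition 3.** *In each of the following cases there are examples, with $n\to\infty$, for which $\inf_g\|f_T-g\circ f_S\|_2$ stays bounded away from zero. The infimum is over all measurable heads.*

1. *The source is a randomly rotated linear function, $\alpha=1$ and $L=1$.*
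2. *The source is curved but not rotated, $\alpha=1$ and $L\le1$.*
3. *The source is curved and randomly rotated, $\alpha\to1$, and $f_T$ is $2$-Lipschitz.*
4. *The source is curved and randomly rotated, $L\le4$, and the mean squared cosine between $\delta_{f_S}$ and $\delta_{f_T}$ tends to one.*

The last case shows that the squared cosine $\tau_1$ of Anonymous (2020), applied to sign attacks, cannot replace the signed ratio $\alpha$.

## 5 Conclusion

For generic curved sources in high dimension, near-perfect transfer of gradient-sign attacks forces knowledge transfer, although the attacks carry only one bit per pixel. The theorems assume Gaussian inputs, a smooth source and first-order attacks. They are asymptotic in $n$, and the exponent $c$ is not optimized. They are informative when transfer is nearly perfect, and do not explain correlations observed at low transfer rates.

## A Standard Tools

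We use Hermite expansions and the following facts (Nourdin & Peccati, 2012; Pisier, 1986; Meckes, 2019).

**(T1)** The adjoint of $\partial_i$ is $\partial_i^*=x_i-\partial_i$. For a vector field $\xi$, put $\nabla^*\xi=\sum_i\partial_i^*\xi_i$. Then $\mathbb E\langle\nabla h,\xi\rangle=\mathbb E[h\nabla^*\xi]$ and $\mathbb E(\nabla^*\xi)^2\le\mathbb E|\xi|^2+\mathbb E\|D\xi\|_F^2$.

**(T2)** For $p=1,2,4$, we have $\|h-\mathbb Eh\|_p\le C\|\nabla h\|_p$. A $K$-Lipschitz $h$ satisfies $\Pr(|h-\mathbb Eh|>u)\le2e^{-u^2/2K^2}$.

**(T3)** The operator $P_t$ contracts each $L^p$, multiplies Hermite polynomials of degree $k$ by $e^{-kt}$, and satisfies $\nabla P_t=e^{-t}P_t\nabla$. In particular, $\|h-P_th\|_2^2\le t\|\nabla h\|_2^2$.

**(T4)** A function on $SO(n)$ that is $\ell$-Lipschitz in Frobenius distance deviates from its mean by more than $u$ with probability at most $2e^{-cnu^2/\ell^2}$.

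**Lemma 1.** *Let $F$ satisfy (a), let $M$ be symmetric with $\|M\|_{op}\le n^{-1/2}$, and put $\gamma(x)=\langle Mx,\nabla F(x)\rangle$. Then $\gamma-\langle M,\nabla^2F\rangle\to0$ in $L^2$, and $|\nabla\gamma|\le K(1+|x|)/\sqrt n$. If (c) holds for $M$, then whp $\gamma\ge1/(2K)$ and $|\nabla F|\ge1/(4K)$.*

*Proof.* The difference is $\nabla^*(M\nabla F)$, whose second moment is at most $2K^2/n$ by (T1). Also $\nabla\gamma=M\nabla F+\nabla^2F\,Mx$ and $\gamma\le|\nabla F|\,|x|/\sqrt n$. ∎

## B Proof of Proposition 1

Let $i$ be a uniform pixel and put $w=\sqrt n\,\partial_if_T(x)$, so that $\mathbb Ew^4=L^4$. The left side in Definition 2 equals $(1-\alpha)\mathbb E|w|\le(1-\alpha)L$. It also equals $2\mathbb E[|w|1_B]\le2L\Pr(B)^{3/4}$, where $B$ is the event that the attacks differ at pixel $i$. The last claim follows from $\mathbb E\langle o,v\rangle^4\le3|v|^4/n^2$ for a uniform unit vector $o$. ∎

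## C Proof of Theorem 1

Write $f=f_S$ and normalize $L=1$. We may assume $\varepsilon$ is small in terms of $K$, since otherwise $a=0$ and $t=1$ work.

An *array* is a function $u=(u_i(x))_{i\le n}$. For arrays, $\mathbb E$ and $\|\cdot\|_p$ include an average over a uniform pixel $i$. We write $\operatorname{avg}u=n^{-1}\sum_iu_i$, a function of $x$. Products of arrays are entrywise, matrices act on the index, and $\nabla u$ is the array of vectors $\nabla u_i$. The entrywise product of matrices is $\odot$.

Terms $O(1)$ and $o(1)$ refer to $n\to\infty$ with all other parameters fixed. Unlike $C$ and $c$, they may depend on those parameters. An event of probability $o(1)$ contributes $o(1)$ to the mean of anything bounded in $L^2$. We use this without comment.

Put
$$z=\sqrt n\,\nabla f,\qquad J=\sqrt n\,\nabla^2f,\qquad A^0=\sqrt n\,O^\top MO.$$
Let $A$ be $A^0$ with its diagonal set to zero. Let $\beta(x)$ be $\gamma(Ox)$ clipped to $[1/K,K]$. Then $\|A\|_{op}\le2$ and $\|\nabla\beta\|_2=O(1)$.

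Fix a smooth even function $\varphi_1$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. Put $\varphi_s(u)=\varphi_1(u/s)$.

### C.1 Generic coordinates

**Lemma 2.** *Fix $\theta,s\in(0,1]$. The following hold with probabilities and expectations taken over both $O$ and $x$.*

1. *$\max|A_{ij}|\to0$ in probability. Whp every submatrix of $A$ with at most $\theta n$ rows and $\theta n$ columns has squared operator norm at most $C\theta\log(e/\theta)$.*
2. *$\|z\|_8+\|\nabla z\|_4=O(1)$ and $\|(J_{ii})_i\|_4\to0$.*
3. *$\mathbb E\|A\odot J-\beta\mathbf 1\mathbf 1^\top/n\|_{op}^4\to0$.*
4. *The empirical distribution function of the entries of $z/|\nabla f|$ converges uniformly, in probability, to that of $N(0,1)$.*
5. *Let $p_j=x_j\varphi_s(z_j)$. Whp $\sum_{i\in I}(Ap)_i^2\le C\theta\log(e/\theta)|p|^2$ for all $|I|\le\theta n$.*

*Proof.* The point $\tilde x=Ox$ is independent of $O$. Condition on it. Put $H=\nabla^2F(\tilde x)$, and let $o_i$ be the columns of $O$.

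(1) For fixed unit vectors $p,q$, the function $\langle q,A^0p\rangle$ has mean zero and is $2$-Lipschitz in $O$. By (T4), $\max|A^0_{ij}|\le n^{-0.49}$ except with probability $e^{-n^c}$, for large $n$. The unit vectors with at most $\theta n$ nonzero entries have $1/4$-nets, one for each support, of total size at most $e^{Cn\theta\log(e/\theta)}$. A union bound over pairs of net points gives the submatrix estimate. Removing the diagonal costs $o(1)$.

(2) For a nonnegative homogeneous polynomial, the mean at $\sqrt n\,o_i$ is at most the mean at a standard Gaussian vector. This bounds the moments of $z_i=\sqrt n\langle o_i,\nabla F(\tilde x)\rangle$ and of $|\nabla z_i|=\sqrt n|Ho_i|$. Applied to the quadratic form of the traceless part of $H$, it gives $\|J_{ii}-n^{-1/2}\operatorname{tr}H\|_4\le C/\sqrt n$. Now use (b) and $|n^{-1/2}\operatorname{tr}H|\le K$.

(3) Put $\beta_0=\langle M,H\rangle$ and $N=A\odot J-\beta_0\mathbf 1\mathbf 1^\top/n$. The bounds in this step fail with probability at most $e^{-n^c}$.

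By (T4), $|Ho_j|\le n^{-0.495}$. Given $o_j$, the vector $o_i$ is uniform on the unit sphere of $o_j^\perp$, so $|J_{ij}|\le n^{-0.49}$ for $i\ne j$. Hence $\max|N_{ij}|\le Cn^{-0.98}$.

For sign vectors $p,q$, put $P=O\operatorname{diag}(p)O^\top$ and $Q=O\operatorname{diag}(q)O^\top$. Then
$$n^{-1}p^\top(A^0\odot J)q=\operatorname{tr}(MQHP).$$
This function of $O$ is $4Kn^{-1/2}$-Lipschitz. By (T4), it is within $n^{-0.49}$ of its mean for all $4^n$ pairs at once.

The entries of $A^0\odot J$ sum to $n\beta_0$, its off-diagonal entries have a common mean, and $\sum_i|A^0_{ii}J_{ii}|\le nK\max|A^0_{ii}|$. It follows that $|p^\top Nq|\le Cn^{0.51}$ for all sign vectors, and hence for all $p,q\in[-1,1]^n$. Therefore
$$\|N\|_{op}^4\le\sum_{k,l}N_{kl}\sum_{i,j}N_{li}N_{ij}N_{jk}\le Cn^2(n^{-0.98})^3n^{0.51}\to0.$$
On the exceptional event, use $\|N\|_{op}\le C\sqrt n$. Finally, $\beta-\beta_0$ is bounded and tends to zero in probability, by Lemma 1 and (c).

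(4) Whenever $\nabla F(\tilde x)\neq0$, the vector $z/|\nabla f|$ is uniform on the sphere of radius $\sqrt n$. Represent it as a normalized Gaussian vector and apply the Glivenko–Cantelli theorem.

(5) Choose a plane $V$ containing $\tilde x$ and $\nabla F(\tilde x)$, with orthogonal projection $\Pi$. Replace $O$ by $O'O$, where $O'$ is an independent uniform rotation fixing $V$ pointwise. This changes neither the law of $O$ nor the vectors $x,z,p$.

Fix a unit vector $q$. As a function of $O'$, the quantity $\langle q,A^0p\rangle$ is $2|p|$-Lipschitz. Since $M$ is traceless, its mean has absolute value at most $(|\Pi Oq|+2/(n-2))|p|$. Apply (T4) to it and to $|\Pi Oq|$. For fixed $u>0$ and large $n$,
$$\Pr(|\langle q,A^0p\rangle|>3u|p|)\le4e^{-cnu^2}.$$
A union bound over the nets from (1) finishes the proof. ∎

We use Lemma 2 for finitely many $\theta$ and $s$, determined by $\varepsilon$ and $K$. For any $p_0>0$, Markov's inequality gives sets of rotations of probability at least $1-p_0-o(1)$ on which its conclusions hold uniformly, conditionally on $O$. The constants $C,c$ do not depend on $p_0$.

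It thus suffices to fix an arbitrary sequence of such rotations and of targets, and to bound the limit superior of the error in Theorem 1. From now on, only $x$, $i$ and auxiliary noise are random.

By Lemmas 1 and 2(4), for fixed $r>0$ and $s\le1$, whp
$$\begin{gathered}\operatorname{avg}1_{|z|\le r}\le Cr,\qquad \operatorname{avg}\big((1+z^2)1_{|z|>r}\big)\le Ce^{-cr^2},\\ \operatorname{avg}\varphi_s(z)\ge cs,\qquad-\operatorname{avg}\big(z\varphi_s'(z)\big)\ge c_0s.\end{gathered}\tag{1}$$
Also, $z$ takes any fixed value with probability $o(1)$.

### C.2 Pixels where the source derivative is nearly zero

Let $x^{(i)}$ be $x$ with $x_i$ replaced by $\rho x_i+\sqrt{1-\rho^2}\,G$, where $\rho$ is uniform on $[0,1]$ and $G\sim N(0,1)$. Define $R_ih(x)=\mathbb E[h(x^{(i)})\mid x]$. This operator multiplies Hermite polynomials of degree $k$ in $x_i$ by $1/(k+1)$. It is self-adjoint, contracts each $L^p$, and commutes with $\partial_j$ for $j\ne i$.

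Hermite expansion shows that $\partial_iR_i$ and $\partial_i^*R_i$ have norm at most one on $L^2$, and that
$$1-R_i=\partial_i^*\partial_iR_i,\qquad\mathbb E\big(h(x)-h(x^{(i)})\big)^2\le2\mathbb E(\partial_ih)^2.\tag{2}$$
The inequality also holds for each fixed $\rho$. Hence $z_i(x)-z_i(x^{(i)})\to0$ in $L^2$, by Lemma 2(2). Likewise, $h(x)-h(x^{(i)})\to0$ in $L^2$ for any scalar $h$ with $\|\nabla h\|_2=O(1)$, because $i$ is uniform. For arrays, put $(Ru)_i=R_iu_i$.

Set $t_0=\varepsilon^4$ and $\eta=\varepsilon^{1/3}$, and define
$$w=\sqrt n\,\nabla P_{t_0}f_T,\qquad U=Rw,\qquad \mathcal E(r,a)=\mathbb E\big[1_{|z|\le r}(U-az)^2\big].$$
Here $a$ is a scalar function of $x$. We have $\|w\|_4,\|U\|_4\le1$ and $\|\nabla w\|_2,\|\nabla U\|_2=O(1)$. Since $w$ is a gradient, $\partial_jw_i=\partial_iw_j$.

**Lemma 3.** *Both $\nu:=\mathbb E(U\operatorname{sgn}z)_-^2$ and $\mathcal E(\eta,0)$ are at most $C\eta^2+o(1)$.*

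*Proof.* Put $w^0=\sqrt n\nabla f_T$. The hypothesis says that $2\mathbb E(w^0\operatorname{sgn}z)_-\le\varepsilon$. We can write $U_i(x)=e^{-t_0}\mathbb E[w^0_i(x')\mid x]$, where $x'$ is obtained from $x^{(i)}$ by the noise defining $P_{t_0}$.

We have $\mathbb E(z_i(x)-z_i(x'))^2\le Ct_0+o(1)$. Apply Chebyshev's inequality and (1) at the threshold $t_0^{1/3}$. The signs of $z_i(x)$ and $z_i(x')$ then differ with probability at most $Ct_0^{1/3}+o(1)$. Hölder's inequality gives
$$\mathbb E(U\operatorname{sgn}z)_-\le\varepsilon+Ct_0^{1/4}+o(1).$$
Interpolating with $\|U\|_4\le1$ yields $\nu\le C\varepsilon^{2/3}+o(1)$.

Next let $(B^0u)_i=\sum_jA_{ij}\partial_ju_i$ and $y=Ax$. Symmetry gives $(B^0U)_i=R_i\partial_i(Aw)_i$, so $\|B^0U\|_2\le2$. For a constant vector $v$,
$$\|\langle v,x\rangle h\|_2\le|v|\,\|h\|_2+2\|\partial_vh\|_2,$$
because $\langle v,x\rangle=\partial_v^*+\partial_v$ and $\|\partial_v^*h\|_2^2=|v|^2\|h\|_2^2+\|\partial_vh\|_2^2$. Hence $\|yU\|_2\le6$.

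Take $\chi(u)=(\eta-|u|)_+$. By Lemma 2(3), $B^0z=\beta+o(1)$ in $L^2$. Integration by parts gives
$$\mathbb E[\beta\chi'(z)U_+^2]=\mathbb E[y\chi(z)U_+^2]-2\mathbb E[\chi(z)U_+B^0U]+o(1).$$
Since $\chi'=1$ on $(-\eta,0)$ and $\chi'=-1$ on $(0,\eta)$,
$$K^{-1}\mathbb E[1_{0<z<\eta}U_+^2]\le K\nu+10\eta\,\mathcal E(\eta,0)^{1/2}+o(1).$$
The same bound holds for $U_-$ on $-\eta<z<0$. Thus $\mathcal E(\eta,0)\le C\nu+C\eta\,\mathcal E(\eta,0)^{1/2}+o(1)$, which proves the claim. ∎

### C.3 Exchanging derivatives

Fix $0<s\le1$ and $r>s$. Abbreviate the arrays $\varphi_s(z)$ and $\varphi_s'(z)$ to $\varphi$ and $\varphi'$. Define
$$a_s=\frac{-\operatorname{avg}(\varphi'U)}{\max\{-\operatorname{avg}(z\varphi'),\,c_0s\}},\qquad u=U-a_sz.$$
Then $\|a_s\|_4\le Cs^{-2}$. Differentiating and using Lemma 2(2) and $\operatorname{avg}|\nabla z|^2\le K^2$ gives $\|\nabla a_s\|_2=O(1)$. By (1), $\operatorname{avg}(\varphi'u)=0$ whp.

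This coefficient is nearly optimal on the window $|z|\le s$. Indeed, for any function $a$, (1) and Cauchy–Schwarz give, whp,
$$(a_s-a)^2\le Cs^{-3}\operatorname{avg}\big(1_{|z|\le s}(U-az)^2\big),\qquad\operatorname{avg}(1_{|z|\le s}z^2)\le Cs^3.$$
Hence
$$\mathcal E(s,a_s)\le C\mathcal E(s,a)+o(1).\tag{3}$$

Define two operators on arrays:
$$(Bu)_i=\sum_jA_{ij}\varphi_j\,\partial_ju_i,\qquad(B^\sharp u)_i=\sum_jA_{ij}\varphi_j\,\partial_iu_j.$$
They agree on gradients. By Lemma 2(3),
$$Bz=B^\sharp z=\kappa+o(1)\ \text{ in }L^2,\qquad\kappa:=\beta\operatorname{avg}\varphi.\tag{4}$$
The function $\kappa$ is bounded, satisfies $\|\nabla\kappa\|_2=O(1)$, and lies in $[cs,Cs]$ whp.

**Lemma 4.** *Let $\chi$ be a fixed piecewise $C^1$ Lipschitz function supported in $[-r,r]$, and put $v=\chi(z)u$. Then*
$$|\mathbb E[v\,Bu]|\le Cr^{1/4}\|v\|_2\,\mathcal E(s,a_s)^{1/2}+o(1).$$

*Proof.* Write $a=a_s$ and $\tilde v=Rv$. Both $v$ and $\tilde v$ are bounded in $L^4$, and their gradients are bounded in $L^2$, by Lemma 2(2).

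*Step 1: commute $B$ with $R$.* Since $A_{ii}=0$,
$$(BU-RBw)_i=\mathbb E\Big[\sum_jA_{ij}\big(\varphi_j(x)-\varphi_j(x^{(i)})\big)\partial_jw_i(x^{(i)})\,\Big|\,x\Big].$$
Put $Q_i^2=\sum_jA_{ij}^2(\varphi_j(x)-\varphi_j(x^{(i)}))^2$. Then $Q_i\le2$, and (2) gives $\|Q\|_2\le O(1)\max|A_{ij}|\to0$. The error paired with $v$ is at most $\|v\|_4\|Q\|_4\|\nabla w\|_2=o(1)$. As $Bw=B^\sharp w$,
$$\mathbb E[vBU]=\mathbb E[\tilde vB^\sharp w]+o(1).$$

*Step 2: replace $w$ by $U$.* By (2) and integration by parts in $x_j$,
$$\mathbb E[\tilde vB^\sharp(w-U)]=\frac1n\sum_{i\ne j}A_{ij}\,\mathbb E\big[(\varphi_j\partial_j\tilde v_i+\tilde v_i\varphi_j'J_{jj})\,\partial_jR_j\partial_iw_j\big].$$
The rows and columns of $A$ have length at most $2$. So Cauchy–Schwarz bounds this expression by
$$O(1)\,\|\nabla w\|_2\Big(\max|A_{ij}|\,\|\nabla\tilde v\|_2+\|\tilde v\|_4\|(J_{jj})_j\|_4\Big)=o(1).$$

*Step 3: subtract $az$.* We have
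$$B(az)=aBz+z\,A(\varphi\nabla a),\qquad B^\sharp(az)_i=a(Bz)_i+\partial_ia\,(A(\varphi z))_i,$$
where $\varphi\nabla a$ is the array $(\varphi_j\partial_ja)_j$.

The array $A(\varphi\nabla a)$ has $L^2$ norm $O(n^{-1/2})$, and $|zv|\le r|v|$. The array $\partial_ia\,(A(\varphi z))_i$ has $L^1$ norm $O(n^{-1/2})$. It has $L^2$ norm $O(1)$, since $|(A(\varphi z))_i|\le2\sqrt n$. It is therefore $o(1)$ in $L^{4/3}$. So these terms contribute $o(1)$ when paired with $v$ and $\tilde v$, respectively.

By (4), the remaining contributions differ by
$$\mathbb E[(\tilde v-v)a\kappa]+o(1)=\mathbb E\big[v\,(R(a\kappa)-a\kappa)\big]+o(1).$$
This is $o(1)$, because $a\kappa$ is bounded in $L^4$ and, by (2), its change from $x$ to $x^{(i)}$ tends to zero in probability. We conclude that
$$\mathbb E[vBu]=\mathbb E[\tilde vB^\sharp u]+o(1).$$

*Step 4: integrate by parts in $x_i$.* Put $V=A(\varphi u)$. Then
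$$(B^\sharp u)_i=\partial_iV_i-\big((A\odot J)(\varphi'u)\big)_i.$$
By Lemma 2(3), the last term is $\beta\operatorname{avg}(\varphi'u)+o(1)$ in $L^2$. By the choice of $a_s$, it is $o(1)$. Hence
$$\mathbb E[vBu]=\mathbb E[SV]+o(1),\qquad S_i:=\partial_i^*R_iv_i,\qquad\|S\|_2\le\|v\|_2.$$

*Step 5: localize.* We have
$$S_i(x)=\int_0^1\mathbb E_G\Big[\Big(x_i-\frac{\rho G}{\sqrt{1-\rho^2}}\Big)v_i(x^{(i)})\Big]d\rho.$$
If $|z_i(x)|>2r$, the integrand vanishes unless $|z_i(x)-z_i(x^{(i)})|>r$. That event has probability $o(1)$, uniformly in $\rho$. Hölder's inequality with exponents $8,4,8$ and the integrability of $(1-\rho^2)^{-1/2}$ give $\|1_{|z|>2r}S\|_2=o(1)$.

Whp the sets $\{i:|z_i|\le2r\}$ and $\{j:\varphi_j\ne0\}$ each have at most $\min(1,Cr)n$ elements. Since $\theta\log(e/\theta)\le2\sqrt\theta$, Lemma 2(1) gives
$$\|1_{|z|\le2r}V\|_2^2\le C\sqrt r\,\mathcal E(s,a_s)+o(1).$$
Cauchy–Schwarz completes the proof. ∎

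### C.4 Widening the window

**Lemma 5.** *Fix $\theta\in(0,1/2)$ and put $\Lambda=\sqrt{\log(e/\theta)}$. Then*
$$\mathcal E(r,a_s)\le Ce^{C\Lambda rs^{-3/4}}\left[\Big(\frac{\Lambda r}s+\frac{r^{5/2}}{s^2}\Big)\mathcal E(s,a_s)+\frac{r(1+r)^2}{s^5}\theta^{1/4}\right]+o(1).$$

*Proof.* Let $y=Ap$ with $p_j=x_j\varphi_j$. By Cauchy–Schwarz and (1), whp $|p|^2\le Cn\sqrt s$. By Lemma 2(5), for a large constant $C_1$, whp fewer than $\theta n$ entries of $y$ exceed $Y:=C_1\Lambda s^{1/4}$ in absolute value. Applying the same lemma to those entries gives
$$\|y1_{|y|>Y}\|_2\le C\theta^{1/4}+o(1).$$

The field $(A_{ij}\varphi_j)_j$ has $\nabla^*$ equal to $y_i-\sum_jA_{ij}\varphi'_jJ_{jj}$. The second term is $o(1)$ in $L^2$ by Lemma 2(2). So (T1) and (4) give
$$\mathbb E[\kappa\chi'(z)u^2]=\mathbb E[y\chi(z)u^2]-2\mathbb E[vBu]+o(1).\tag{5}$$

For $\lambda>0$, choose $\chi$ odd and continuous, linear on $[-s,s]$, equal to $(r-z)e^{-\lambda z}$ on $[s,r]$, and zero beyond $r$. Then $|\chi|\le r$, and
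$$0\le\chi'\le r/s\ \text{ for }|z|<s,\qquad-\chi'=e^{-\lambda|z|}+\lambda|\chi|\ \text{ for }s<|z|<r.$$
Write $\mathcal E=\mathcal E(s,a_s)$ and
$$W=\mathbb E[1_{s<|z|\le r}e^{-\lambda|z|}u^2],\qquad W'=\mathbb E[1_{s<|z|\le r}|\chi(z)|u^2].$$
We have $\|v\|_2^2\le r^2(W+\mathcal E)$ and $\|1_{|z|\le r}u\|_4\le C(1+r)s^{-2}$. Split the term with $y$ in (5) at $|y|=Y$, and apply Lemma 4:
$$\begin{aligned}cs(W+\lambda W')\le{}&Cr\mathcal E+Y(W'+r\mathcal E)+Cr(1+r)^2s^{-4}\theta^{1/4}\\&+Cr^{5/4}(W+\mathcal E)^{1/2}\mathcal E^{1/2}+o(1).\end{aligned}$$
Take $\lambda=Y/(cs)$, which cancels $W'$. Add $cs\,\mathcal E$ to both sides and absorb the square root by Young's inequality. This bounds $W+\mathcal E$ by $C$ times the bracket in the statement, plus $o(1)$. Finally, $\mathcal E(r,a_s)\le e^{\lambda r}(W+\mathcal E)$. ∎

### C.5 Completing the proof

Take $\theta=\eta^{24}$, so that $\Lambda^2$ is comparable to $\log(1/\eta)$. Put $s_0=\eta$ and $s_{k+1}=s_k^{4/5}$. Stop at the first index $k_*$ with $s_{k_*}\ge1/2$. Then
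$$k_*\le C\log\log(1/\eta),\qquad\sum_{k<k_*}s_k^{1/20}\le\sum_{j\ge0}2^{-(5/4)^j/20}\le C.$$
Let $\mu_k=\limsup_n\mathcal E(s_k,a_{s_k})/s_k$. Lemma 3 and (3) give $\mu_0\le C\eta$. Lemma 5 with $r=s_{k+1}$, followed by (3), gives
$$\mu_{k+1}\le C\Lambda\,e^{C\Lambda s_k^{1/20}}(\mu_k+\eta).$$
Therefore $\mu_{k_*}\le(C\Lambda)^{k_*}e^{C\Lambda}\eta\le C\eta^{1/2}$.

Put $a=a_{s_{k_*}}$, so that $\|a\|_4\le C$. Apply Lemma 5 once more with $r=c_1\Lambda$. Choose $c_1=c_1(K)$ small enough that the exponential factor is at most $\eta^{-1/8}$. This gives $\mathcal E(r,a)\le C\eta^{1/4}+o(1)$. By (1) and $\|U\|_4\le1$, the region $|z|>r$ contributes at most $Ce^{-cr^2}+o(1)$. Hence
$$\|U-az\|_2\le C\varepsilon^c+o(1).\tag{6}$$
Since $a_-|z|\le(U\operatorname{sgn}z)_-+|U-az|$, Lemma 3 lets us replace $a$ by $a_+$ in (6).

It remains to remove $R$. The array $az$ is bounded in $L^{8/3}$, and its change from $x$ to $x^{(i)}$ tends to zero in probability. So $R(az)-az\to0$ in $L^2$, and (6) also bounds $\|R(w-az)\|_2$. For $0<\tau\le1$ we have $(k+1)e^{-k\tau}\le1/\tau$. Thus
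$$\|P_\tau(w-az)\|_2\le C\varepsilon^c/\tau+o(1).$$
If $x'$ is the noisy input defining $P_\tau$, then
$$\|P_\tau(az)-zP_\tau a\|_2^2\le\mathbb E\big[a(x')^2|\nabla f(x')-\nabla f(x)|^2\big]\le C\sqrt\tau.$$
Here we used $\|a\|_4\le C$, $|\nabla f|\le K$ and $\mathbb E|\nabla f(x')-\nabla f(x)|^2\le2\tau K^2$. Consequently,
$$\|\nabla P_{t_0+\tau}f_T-e^{-\tau}(P_\tau a)\nabla f\|_2\le C\varepsilon^c/\tau+C\tau^{1/4}+o(1).$$
Choose $\tau=\varepsilon^{c/2}$ and $t=t_0+\tau$. By (T3), $\|f_T-P_tf_T\|_2\le\sqrt t$. The theorem follows with the function $e^{-\tau}P_\tau a$. ∎

## D Proof of Theorem 2

We move each input to a prescribed level of the source and show that the value of the target there hardly depends on the starting point.

Normalize $L=1$, center both models, and write $f=f_S$. Again we may assume $\varepsilon$ is small. By Theorem 1, it suffices to approximate $h=P_tf_T$. This function satisfies
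$$\nabla h=a\nabla f+Y,\qquad a\ge0,\qquad\|Y\|_2\le\zeta:=C\varepsilon^c,\qquad\|\nabla h\|_4\le1.$$
By (T2), $\|h\|_4\le C$. Replace $M$ by $O^\top MO$, so that Lemma 1 applies to $f$.

**The flow.** Put $x_\theta=e^{\theta M}x$. Then $\partial_\theta f(x_\theta)=\gamma(x_\theta)$. Fix a large $\Theta$ and consider $|\theta|\le\Theta$. For large $n$, $\|e^{\theta M}\|_{op}\le2$.

If $\sigma_k$ are the eigenvalues of $e^{\theta M}$, the density of $x_\theta$ relative to $\mathcal D$ has fourth moment $\prod_k\sigma_k^{-3}(4-3\sigma_k^2)^{-1/2}$. The logarithm of each factor is at most $C\log^2\sigma_k$, and $\|M\|_F\le1$. So this moment is at most $e^{C\theta^2}$. By Hölder's inequality, any function $Z$ satisfies
$$\mathbb E\big[|Mx_\theta|\,|Z(x_\theta)|\big]\le Ce^{C\theta^2}\|Z\|_2.\tag{7}$$

Let $\mathcal G$ be the event that $|x|\le2\sqrt n$, $|f(x)|\le\Theta/(16K)$, and $\gamma(x_\theta)\ge1/(4K)$ for all $|\theta|\le\Theta$. By Lemma 1 and the density bound, whp $\gamma(x_\theta)\ge1/(2K)$ on any fixed finite grid of times. For $|x|\le2\sqrt n$, this function is $C$-Lipschitz in $\theta$. With (T2), we obtain
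$$\Pr(\mathcal G^c)\le2e^{-c_2\Theta^2}+o(1)=2\omega^4+o(1),\qquad\omega:=e^{-c_2\Theta^2/4}.$$

**Values at each level.** Let $\bar h=\psi\circ h$, where $\psi$ is smooth, $0\le\psi'\le1$, $|\psi|\le2/\omega$, and $\psi$ is the identity on $[-1/\omega,1/\omega]$. Then $\|h-\bar h\|_1\le C\omega$.

Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For each level $\ell\in\omega\mathbb Z$ with $|\ell|\le\Theta/(8K)$, put
$$H=\bar h(x_\theta),\qquad\Phi_\ell=\Psi\Big(\frac{f(x_\theta)-\ell}\omega\Big),\qquad G_\ell(x)=\int_{-\Theta}^\Theta H\,\partial_\theta\Phi_\ell\,d\theta.$$
On $\mathcal G$, the function $\Phi_\ell$ rises from $0$ to $1$, and $\nabla\Phi_\ell=0$ at both endpoints. Integration by parts in $\theta$ gives
$$\nabla G_\ell=\int_{-\Theta}^\Theta(\partial_\theta\Phi_\ell\,\nabla H-\partial_\theta H\,\nabla\Phi_\ell)\,d\theta+\big[H\nabla\Phi_\ell\big]_{-\Theta}^{\Theta}.$$
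The contribution of $a\nabla f$ cancels in the integrand, which is therefore at most $C\omega^{-1}|Mx_\theta||Y(x_\theta)|$ in norm. The boundary term is at most $C\omega^{-2}1_{\mathcal G^c}$. By (7) and (T2),
$$\|G_\ell-\mathbb EG_\ell\|_1\le Cd+o(1),\qquad d:=\Theta\big(\omega^{-1}e^{C\Theta^2}\zeta+\omega^2\big).$$

**Monotonicity.** For $\ell<\ell'$, since $a\ge0$, on $\mathcal G$ we have
$$G_{\ell'}-G_\ell=\int_{-\Theta}^\Theta\partial_\theta H\,(\Phi_\ell-\Phi_{\ell'})\,d\theta\ge-\int_{-\Theta}^\Theta|Mx_\theta||Y(x_\theta)|\,d\theta.$$
Everywhere, $|G_\ell|\le C\Theta\omega^{-2}|x|/\sqrt n$. Hence $\mathbb EG_{\ell'}\ge\mathbb EG_\ell-Cd-o(1)$. The numbers $g_\ell=\max_{\ell''\le\ell}\mathbb EG_{\ell''}$ are thus nondecreasing in $\ell$ and within $Cd+o(1)$ of $\mathbb EG_\ell$. Define $g(u)=g_{\ell(u)}$, where $\ell(u)$ is the level nearest to $u$.

**The error.** On $\mathcal G$, the number $G_{\ell(f(x))}(x)$ is an average of $\bar h(x_\theta)$ over $|\theta|\le8K\omega$. Its distance from $\bar h(x)$ is at most $\int_{|\theta|\le8K\omega}|Mx_\theta||\nabla h(x_\theta)|\,d\theta$, which has mean at most $C\omega$ by (7). There are at most $C\Theta/\omega$ levels, so
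$$\mathbb E\big[1_{\mathcal G}|h-g\circ f|\big]\le C\omega+C\Theta d/\omega+o(1).$$
Choose $\Theta^2=c_3\log(1/\zeta)$ with $c_3=c_3(K)$ small. Then this bound and $\Pr(\mathcal G^c)$ are both at most $C\zeta^c+o(1)$.

Finally, let $g_B$ be $g$ clipped to $[-B,B]$. Comparing through the clipped version of $h$ gives
$$\|h-g_B\circ f\|_2^2\le2\|h\|_4^4B^{-2}+4B\,\mathbb E\big[1_{\mathcal G}|h-g\circ f|\big]+8B^2\Pr(\mathcal G^c).$$
Taking $B=\zeta^{-c/4}$ proves the first claim. The second is the triangle inequality. ∎

## E Proof of Theorem 3

Normalize $L=1$, and put $f=f_S$ and $h^{kl}=P_tf_T^{kl}$. Theorem 1 gives functions $a_{kl}=a_{lk}\ge0$ with
$$\|a_{kl}\|_4\le C,\qquad\|\nabla h^{kl}-a_{kl}\nabla f^{kl}\|_2\le C\varepsilon^c.$$
Since $h^{kl}+h^{lj}=h^{kj}$, and likewise for $f$,
$$\|(a_{kl}-a_{kj})\nabla f^{kl}+(a_{lj}-a_{kj})\nabla f^{lj}\|_2\le C\varepsilon^c.$$
By the singular value hypothesis, coefficients of pairs sharing a class differ by at most $C\varepsilon^c+o(1)$ in $L^2$. Any two pairs are at most two such steps apart. So, with $a=a_{12}$,
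$$\|\nabla h^{kl}-a\nabla f^{kl}\|_2\le C\varepsilon^c+o(1)\quad\text{for all }k,l.\tag{8}$$

We show that $a$ is nearly constant by testing (8) against divergence-free fields. Let $\xi=\nabla(\nabla^*\nabla)^{-1}(a-\mathbb Ea)$. Hermite expansion gives
$$\nabla^*\xi=a-\mathbb Ea,\qquad\mathbb E|\xi|^2+\mathbb E\|D\xi\|_F^2=\operatorname{Var}a\le C.$$
Put $p=\nabla f^{12}$ and $q=\nabla f^{23}$. Where they are independent, let $p^*,q^*$ be the dual basis of their span. Let $\chi\in[0,1]$ be a Lipschitz function of the least singular value of $[p,q]$, equal to $0$ below $1/(2K)$ and to $1$ above $1/K$. Define the antisymmetric matrices
$$\Omega^1=\chi\,(\xi p^{*\top}-p^*\xi^\top),\qquad\Omega^2=\chi\,\langle\xi,p\rangle(p^*q^{*\top}-q^*p^{*\top}).$$
Then $\Omega^1p+\Omega^2q=\chi\xi$. By (a), these matrices and their derivatives have Frobenius norm at most $C(|\xi|+\|D\xi\|_F)$.

For $r=1,2$, define a field $v^r$ by $v^r_j=\sum_i\partial_i^*\Omega^r_{ij}$. By (T1), $\|v^r\|_2\le C$. Hessians are symmetric and $\Omega^r$ is antisymmetric, so
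$$\mathbb E\langle\nabla h^{kl},v^r\rangle=0,\qquad\nabla^*(\chi\xi)=\langle p,v^1\rangle+\langle q,v^2\rangle.$$
The function $\nabla^*((1-\chi)\xi)$ is bounded in $L^2$ and vanishes whp. Its pairing with $a\in L^4$ is therefore $o(1)$. Hence
$$\operatorname{Var}a=\mathbb E[a\nabla^*\xi]=\mathbb E\langle ap-\nabla h^{12},v^1\rangle+\mathbb E\langle aq-\nabla h^{23},v^2\rangle+o(1)\le C\varepsilon^c+o(1).$$
So (8) holds with the constant $\bar a=\mathbb Ea\ge0$, after decreasing $c$. Set $b_k=\mathbb E[f_T^{k1}-\bar af^{k1}]$. Applying (T2) to $h^{kl}-\bar af^{kl}$ and using $\|f_T^{kl}-h^{kl}\|_2\le C\varepsilon^c$ completes the proof. ∎

## F Proof of Proposition 2

**Part 1.** Here constants depend on $\sigma$ and $D$. Whp all $\|W^l\|_{op}\le3$ and $|b^l|\le2\sqrt n$. Fix such hidden weights and consider $F=\langle v,h^D\rangle$ with $v\sim N(0,I/n)$. A margin has the same form up to a factor $\sqrt2$.

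Write $y^l$ for the preactivations and $d^l=\partial F/\partial h^l$. The chain rule gives
$$\nabla^2F=\sum_l(Dy^l)^\top\operatorname{diag}\big(\sigma''(y^l)\,d^l\big)\,Dy^l.$$
The Jacobians have bounded operator norm, and $d^l$ is a bounded linear image of $v$. So $v\mapsto\nabla^2F(x)$ is a bounded linear map into the Frobenius norm, uniformly in $x$. This gives (a) when $|v|\le2$. It also shows that $\operatorname{tr}\nabla^2F(x)$ is a centered Gaussian of variance $O(1)$, which gives (b).

Each entry of $d^l$ is a centered Gaussian of variance $O(1/n)$. Hence $\mathbb E_v\operatorname{tr}\big((\nabla^2F(x))^4\big)\le C/n$. By convexity, the same holds for $\bar H=\mathbb E_x\nabla^2F$. Gaussian concentration in $v$ then gives $(\operatorname{tr}\bar H^4)^{1/4}\le Cn^{-1/4}$ whp.

We next bound $\|\bar H\|_F$ from below. For $\rho$-correlated inputs $x,x'$, the function $n^{-1}\mathbb E_{x,x'}\langle h^D(x),h^D(x')\rangle$ is a power series in $\rho$ with nonnegative coefficients. Its coefficient of $\rho^2$ is $\frac12\mathbb E_v\|\bar H\|_F^2$.

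Apply the law of large numbers layer by layer, using $|h^D(x)|\le C(\sqrt n+|x|)$ for uniform integrability. The series converges in probability, for each $\rho\in[0,1]$, to the compositional kernel $k_D$ (cf. Daniely et al., 2016), where
$$k_0(\rho)=\rho,\qquad k_l(\rho)=\sum_{p\ge0}\hat\sigma_{l,p}^2\Big(\frac{1+k_{l-1}(\rho)}{1+k_{l-1}(1)}\Big)^p.$$
Here $\hat\sigma_{l,p}$ are the normalized Hermite coefficients of $u\mapsto\sigma(\sqrt{1+k_{l-1}(1)}\,u)$. Since $\sigma$ is not affine, one of them with $p\ge2$ is nonzero. By induction, $k_l$ has positive linear and quadratic coefficients for $l\ge1$.

Vitali's theorem, applied along subsequences, gives convergence of the coefficients in probability. Thus $\mathbb E_v\|\bar H\|_F^2\ge c$ whp, and concentration in $v$ gives $\|\bar H\|_F\ge c$ whp.

By Hölder's inequality, $\|\bar H\|_*\ge\|\bar H\|_F^3(\operatorname{tr}\bar H^4)^{-1/2}\ge c\sqrt n$. Let $M$ be $1/(2\sqrt n)$ times the traceless part of the matrix sign of $\bar H$. Since $\operatorname{tr}\bar H=o(\sqrt n)$ whp, we get $\mathbb E_x\gamma=\langle M,\bar H\rangle\ge c$. By (T2),
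$$\operatorname{Var}_x\gamma\le C/n+C\,\mathbb E_x\big[\|\nabla^2F\|_{op}^2|Mx|^2\big]\to0$$
in probability. The first claim of Lemma 1 now gives (c).

For $k\ne l$, independence of the readouts gives $\mathbb E\langle\nabla F^k,\nabla F^l\rangle^2=O(1/n)$. Each gradient has length at least $c$ whp, by Lemma 1. So their Gram matrix is at least $cI$ whp, which gives the singular value condition.

Markov's inequality makes these estimates uniform on sets of weights of probability tending to one. Finally, $W^1O$ has the same law as $W^1$.

**Part 2.** Both $|\langle M,\nabla^2F'\rangle|$ and $n^{-1/2}|\operatorname{tr}\nabla^2F'|$ are at most $n^{-1/2}\|\nabla^2F'\|_*$. This proves the first claim. A Hessian of rank $o(n)$ and bounded Frobenius norm has nuclear norm $o(\sqrt n)$.

For $D=1$, the Hessian is $W^\top\operatorname{diag}(v\,\sigma''(Wx+b))W$. Changing one factor at a time bounds its change in nuclear norm by $C\|\Delta W\|_F+C|\Delta Wx|$. This is $o(\sqrt n)$ in probability.

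**Part 3.** Choose signs with $s_{2j}=-s_{2j-1}$, and set $s_n=0$ if $n$ is odd. Put
$$q(x)=n^{-1/2}\sum_is_i\log\cosh x_i,\qquad M=n^{-1/2}\operatorname{diag}(s).\tag{9}$$
Then $q$ satisfies (a) with constant one and satisfies (b). Moreover, $\langle M,\nabla^2q\rangle\to\mathbb E\cosh^{-2}(x_1)>0$ in probability. For uniformly random signs of this form, $\mathbb E\langle M,\nabla^2F\rangle^2\le2K^2/n$. Some choice of signs achieves this bound, and $F+\lambda q$ is then curved. ∎

## G Proof of Proposition 3

Take $n$ divisible by four, and let $q$ be the curved function in (9).

1. Let $f_S=\langle u,x\rangle$ for a uniform unit vector $u$, and $f_T=n^{-1/2}\langle\operatorname{sgn}u,x\rangle$. The attacks coincide and $L=1$. The least squared error is $1-n^{-1}(\sum_i|u_i|)^2$, which tends to $1-2/\pi$ in probability.

2. Let $f_S=q$, and let $f_T$ consist of its first $n/2$ terms. Then $\alpha=1$ and $L\le1$. The two halves of $q$ are independent and identically distributed, so $\mathbb E[f_T\mid q]=q/2$. The least squared error is $\frac14\operatorname{Var}(\log\cosh x_1)>0$.

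3. Let $f_S=q\circ O$ and $f_T=f_S+x_1$. The attacks differ in at most one pixel, so the numerator and denominator of $\alpha$ differ by at most $4$. The denominator is at least $c\sqrt n$ whp, by Lemmas 1 and 2(4). Every function of $f_S$ is even in $x$, so the error is at least $\|x_1\|_2=1$.

4. We use a standard lamination. Let $f_S=q\circ O$. Its partial derivatives are analytic and not identically zero, so they are nonzero almost everywhere. Cover all but measure $1/n$ by finitely many disjoint cubes, on each of which $\delta_{f_S}$ is a constant vector $d$.

   Start from $f_0=n^{-1/2}\sum_ix_i$. In each cube, add $2\psi(x)\,T(k\langle d,x\rangle/\sqrt n)/k$. Here $T$ is a bounded triangle wave with slopes $\pm1$, and $\psi\in[0,1]$ is a smooth cutoff supported in the cube. Choose the cutoffs to equal one on total measure at least $1-2/n$. Call the result $f_T$.

   Where $\psi=1$, we have $\nabla f_T=(\mathbf 1\pm2d)/\sqrt n$ almost everywhere, so $\delta_{f_T}=\pm\delta_{f_S}$. For large $k$, all partial derivatives are at most $4/\sqrt n$ in absolute value, and $|f_T-f_0|\le1/n$. Since $f_0$ is odd and $f_S$ is even, the error is at least $1-1/n$. ∎
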